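# Reed Muller Sensing Matrices and the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise Delsarte-Goethals frames and sieves can tolerate when the sparsity is as large as any fixed fraction of the number of measurements. Suppose the matrix has $C$ columns and provides $n$ real measurements of a random signal with about $k\le(1-\epsilon)n$ continuously distributed nonzero entries. Support recovery undergoes an all-or-nothing transition at the signal to noise ratio
$$\mathrm{SNR}^*=(C/k)^{2k/(n-k)}.$$
A polylogarithmic factor above this value, the optimal decoder has vanishing $0$–$1$ loss. More than a polylogarithmic factor below it, no decoder finds a positive fraction of the support. When $n\log\log C/\log C\ll k\ll n$, no sensing matrix has an asymptotically better threshold in decibels. Without noise, the sparsest representation is unique up to $k=(1-\epsilon)n$. Earlier guarantees for these matrices stop at $k=O(n/\log C)$.

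## I. Introduction

In compressed sensing we observe $y=\Phi\alpha+e$, where $\Phi$ is an $n\times C$ matrix, $\alpha$ has $k$ nonzero entries, and $e$ is noise. Calderbank and Jafarpour [1] proposed two deterministic choices of $\Phi$, the Delsarte-Goethals (DG) frames and sieves. They likened random measurement to random coding, and compared their matrices with Gaussian matrices by recording the fraction of the support that is missed. Their analogy raises a question about optimal decoding. Random codes achieve capacity. Do these algebraic sensing matrices achieve the corresponding limit?

The theory used in [1] consists of Tropp's uniqueness theorem [2], [3] and the analysis of the LASSO by Candès and Plan [4]. Both require $k=O(n/\log C)$, as do later guarantees for incoherent frames [5], [6]. For $k$ proportional to $n$, Tropp [3] shows under strong incoherence that two sparse representations of a generic signal must overlap, which falls short of uniqueness. Since $C\ge n^2/4$ for DG matrices, the logarithm cannot be removed from $\ell_1$ minimization even if $\Phi$ is replaced by a Gaussian matrix [7].

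For random matrices, optimal decoding is known to go much further [8], [9]. Reeves, Xu and Zadik [10] found an all-or-nothing transition for Gaussian matrices and binary signals. These proofs average over the matrix. Agreement between deterministic and random matrices was observed in [11], and has been proved for convex programs in [12] and, at bounded redundancy $C/n$, in [13]. Those results do not reach the region where the convex programs fail.

In this paper we find the threshold for optimal decoding of DG frames and sieves in that region. As in the proofs that Reed Muller codes achieve capacity [14], [15], we integrate an estimation error to obtain an entropy. The dichotomy that drives our argument has a different source. The log-density of $y$ is nearly flat, on average, along an active column, because the coefficient of that column is continuously distributed. If the posterior is spread over many columns, the geometry of the frame then forces flatness in almost all directions. So until the support is essentially known, each reduction in noise yields information in nearly all $n$ dimensions, and at most $k$ of them are spent on amplitudes.

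Section II introduces notation and the signal model. Section III establishes the required geometry of DG matrices and states the main results. Section IV treats noiseless measurements. Section V proves the dichotomy, and Section VI derives the threshold. The results are information theoretic, and we do not provide an efficient decoder.

## II. Background and Notation

### A. Notation

A dictionary is a real $n\times C$ matrix with unit columns $\varphi_j$. Its coherence is $\mu=\max_{j\ne l}|\langle\varphi_j,\varphi_l\rangle|$. For $S\subset[C]$ we write $\Phi_S$ for the corresponding submatrix, $V_S$ for its column span, and $\Sigma_S=\Phi_S\Phi_S^\top$. The index $J$ is uniform on $[C]$. Logarithms are natural, and
$$L=\log(C/k).$$
The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\lesssim b$ for $a=O(b)$. Constants may depend on the parameters $\epsilon,\gamma$ below and on the amplitude law, and $n$ is large.

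### B. The Signal Model

The entries of $\alpha$ are independent, and each is nonzero with probability $\pi=k/C$. The support is $S$. A nonzero entry has the form $b+\sigma\zeta$. Here $b$ has a fixed law with finitely many values, $\sigma>0$ is fixed, and $\zeta$ is an independent standard Gaussian. This includes Gaussian amplitudes, and amplitudes $\pm1$ with an arbitrarily small fixed jitter. We normalize the second moment to be $1$. The noise is $\mathcal N(0,vI_n)$, and $\mathrm{SNR}=k/(nv)$.

The following standard argument limits every dictionary. Let $\hat S$ be any estimate of $S$. The Donsker-Varadhan inequality with test function $L\cdot1[j\in S\cap\hat S]$ gives $L\Pr[j\in S\cap\hat S]\le I(\alpha_j;y)+\Pr[j\in\hat S]$. Hence
$$L\,\mathbb E|S\cap\hat S|-\mathbb E|\hat S|\le\sum_jI(\alpha_j;y)\le I(\alpha;y)\le\frac n2\log(1+\mathrm{SNR}).\tag{1}$$

### C. Delsarte-Goethals Sets

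We recall the construction in [1]. Let $m$ be odd and $N=2^m$. Identify $\mathbb F_{2^m}$ with $\mathbb F_2^m$ through a basis $1,\xi,\dots,\xi^{m-1}$. The binary symmetric matrix $P^0(a)$ represents the bilinear form $\mathrm{Tr}(axx')$. For $t\ge1$, the matrix $P^t(a)$ represents $\mathrm{Tr}(a(xx'^{2^t}+x^{2^t}x'))$ and has zero diagonal. The binary space $DG(m,r)$ consists of the $N^{r+1}$ sums $\sum_{t=0}^rP^t(a_t)$. Its nonzero members have rank at least $m-2r$.

The $DG(m,r)$ *frame* has columns
$$\varphi_{P,b}(x)=N^{-1/2}\,\imath^{\,xPx^\top+2bx^\top},\qquad P\in DG(m,r),\ b\in\mathbb F_2^m,$$
with the exponent computed modulo $4$. The $DG(m,r)$ *sieve* keeps the columns with $b=0$. Separating real and imaginary parts turns either matrix into a dictionary with $n=2N$ rows.

## III. Delsarte-Goethals Sensing

### A. Geometry of Frames and Sieves

Let $0<\gamma\le1/20$. Call a dictionary *$\gamma$-regular* if the following conditions hold.

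- **(C1)** $n^2/4\le C\le\exp(\log^3n)$ and $\mu\le n^{-\gamma}$.
- **(C2)** $\mathbb E\langle\varphi_j,\varphi_J\rangle^4\le100/n^2$ for every $j$.
- **(C3)** $\mathbb E(\varphi_J^\top M\varphi_J-\operatorname{tr}M/n)^2\le n^{-1-\gamma}\|M\|_F^2$ for every symmetric $M$.
- **(C4)** Some orthogonal projection $\Pi$ satisfies $\|\varphi_j-\Pi\varphi_j\|^2\le n^{-\gamma}$ for every $j$, and $\|n\,\mathbb E\,\Pi\varphi_J\varphi_J^\top\Pi-\Pi\|\le n^{-\gamma}$.

Condition (C4) lets us treat sieves without knowing whether they are tight frames.

**Proposition 1.** *Fix $\kappa>0$ and let $m$ be large and odd. Every $DG(m,r)$ frame with $0\le r\le(\frac12-\kappa)m$, and every $DG(m,r)$ sieve with $1\le r\le(\frac12-\kappa)m$, is $\gamma$-regular with $\gamma=\min(\kappa/2,1/20)$.*

*Proof.* Squaring the Gauss sum gives $|\varphi_{P,b}^\dagger\varphi_{P',b'}|^2\le|\ker(P+P')|/N$. This proves (C1).

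For uniform $P\in DG(m,r)$ we have $\mathbb E|\ker P|^2=\sum_{x,x'}\Pr[xP=x'P=0]$. Each probability is the reciprocal of the size of the image of a linear map, so it does not increase with $r$. For $r=1$ the rank bound gives $\mathbb E|\ker P|^2\le17$. This proves (C2) for $r\ge1$. The $DG(m,0)$ frame consists of mutually unbiased bases, so its fourth moment is at most $2/N^2$.

Put $\chi_x=\sqrt N\varphi_J(x)$. In complex coordinates the quadratic form of $M$ is $\varphi^\dagger M_1\varphi+\mathrm{Re}\,\varphi^\top M_2\varphi$, with $M_1$ Hermitian and $M_2$ symmetric. We have $\|M\|_F^2=2\|M_1\|_F^2+2\|M_2\|_F^2$, and the diagonal of $M_1$ contributes exactly $\operatorname{tr}M/n$. Thus (C3) follows if each of the families of random variables
$$\{\bar\chi_x\chi_{x+e}\}_{x,\,e\ne0},\qquad\{\chi_x\chi_{x+e}\}_{x,\,e\ne0},\qquad\{\chi_x^2\}_x\tag{2}$$
has a Gram matrix of norm at most $2N^{0.78}$. The diagonal $d=(\mathrm{Tr}(a_0\xi^{2i}))_i$ of $P$ is a linear bijective function of $a_0$, and $\chi_x^2=(-1)^{d\cdot x}$. So the third family is orthonormal.

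For the $DG(m,0)$ frame, averaging over $b$ shows that different values of $e$ give orthogonal variables. For fixed $e$ the first two families are $\chi_e(-1)^{\mathrm{Tr}(a_0xe)}$ and $\chi_e(-1)^{\mathrm{Tr}(a_0x(x+e))}$. Their Gram matrices have norm at most $2$.

Now let $r\ge1$ and put $\Gamma(x)=x^3+\sum_ix_i\xi^{3i}$. For any points $x^{(t)}$ and any signs,
$$\Big|\mathbb E\prod_t\chi_{x^{(t)}}^{\pm1}\Big|\le2^{-\mathrm{wt}(\sum_tx^{(t)})/2}\cdot1\Big[\sum_t\Gamma(x^{(t)})=0\Big].\tag{3}$$
To see this, write $xPx^\top=\sum_id_ix_i+2\sum_{i<j}P_{ij}x_ix_j$. The product then splits into independent factors, one for each parameter of the column. Since $\sum_{i<j}P^1(a_1)_{ij}x_ix_j=\mathrm{Tr}(a_1\Gamma(x))$, averaging over $a_1$ gives the indicator. The factor depending on $a_0$ is $\prod_i\omega_i^{d_i}$ for fourth roots of unity $\omega_i$, with $\omega_i=\pm\imath$ on the support of $\sum_tx^{(t)}$. Averaging over $d$ gives (3).

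For $e\ne0$ the map $x\mapsto\Gamma(x)+\Gamma(x+e)$ is $x^2e+xe^2$ plus a constant, so it is two-to-one. By (3), the first two Gram matrices in (2) have absolute row sums at most $2(1+2^{-1/2})^m\le2N^{0.78}$. This proves (C3).

For (C4), it suffices to delete $O(N^{15/16})$ rows so that the matrices $(\mathbb E\bar\chi_x\chi_{x'})-I$ and $(\mathbb E\chi_x\chi_{x'})$ have norm at most $N^{-1/16}$. For a frame, both vanish once row $0$ is deleted. For a sieve, say that $x\neq x'$ are linked if $\Gamma(x)=\Gamma(x')$. Each difference $e$ accounts for at most two ordered linked pairs. Delete the following rows:

- row $0$;
- rows linked to a row within Hamming distance $m/4$, of which there are at most $2N^{0.82}$;
- rows linked to more than $N^{1/16}$ others, of which there are at most $2N^{15/16}$.

By (3), the remaining absolute row sums are at most $N^{1/16}N^{-1/8}$. ∎

### B. Limits of Sparse Recovery

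From now on $\Phi$ is $\gamma$-regular and $0<\epsilon<1$ is fixed. In particular, the results apply to all the matrices in Proposition 1, including the two families used in the experiments of [1].

**Theorem 1.** *Let $\alpha$ have a uniformly random support of size $k\le(1-\epsilon)n$. Given the support, let its nonzero entries have an absolutely continuous joint law. With probability at least $1-C^{-2}$, $\alpha$ is the only $k$-sparse vector that is mapped to $\Phi\alpha$.*

**Theorem 2.** *Consider the model of Section II-B, with $n/\log^2C\le k\le(1-\epsilon)n$ and $\mathrm{SNR}\ge1$. Put $\mathrm{SNR}^*=(C/k)^{2k/(n-k)}$.*

*(a) The information about the support is*
$$I(S;y)=\min\Big\{\frac{n-k}2\log\mathrm{SNR},\ k\log\frac Ck\Big\}+O(n\log\log C).$$

*(b) There is a constant $K$ such that, if $\mathrm{SNR}\ge(\log C)^K\,\mathrm{SNR}^*$, then $\hat S=\{j:\Pr[j\in S\mid y]>1/2\}$ satisfies $\mathbb E|\hat S\triangle S|=o(k)$.*

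*(c) If $\mathrm{SNR}\le(\log C)^{-t}\,\mathrm{SNR}^*$ with $t\ge1$, then every estimate with $\mathbb E|\hat S|\le2k$ satisfies $\mathbb E|\hat S\cap S|=O(k/t)$.*

For example, the $N\times N^2$ Kerdock frame $DG(m,0)$ locates almost all of $N$ nonzero real entries at $\mathrm{SNR}=N^{2+o(1)}$, and the exponent $2$ is exact.

**Remark 1.** By (1), any dictionary with $\mathbb E|\hat S\triangle S|=o(k)$ needs $\log(1+\mathrm{SNR})\ge(2-o(1))kL/n$. Theorem 2(b) meets this bound when $n\log\log C/\log C\ll k\ll n$. For $k$ proportional to $n$, the threshold is exact for every regular dictionary, but we do not claim optimality among all dictionaries.

Recovery does not depend on the particular form of the signal model.

**Corollary 1.** *Let the support be uniformly random of size $k$, where $k/n$ tends to a limit in $(0,1)$. Let the nonzero entries be independent with a fixed bounded, compactly supported, piecewise continuous density. If $\mathrm{SNR}\ge(\mathrm{SNR}^*)^{1+\delta}$ for a fixed $\delta>0$, then some decoder achieves $\mathbb E|\hat S\triangle S|=o(k)$.*

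## IV. Uniqueness of Sparse Representation

We reveal the support one column at a time and follow all projected inner products, in the manner of the differential equation method [16]. We use Freedman's inequality [17]: a martingale with increments bounded by $b$ and total conditional variance at most $V$ stays within $O(\sqrt{Vx}+bx)$ of its starting point, except with probability $2e^{-x}$.

**Lemma 1.** *Let $S_t$ consist of the first $t$ indices in a random ordering of $[C]$. With probability at least $1-C^{-2}$, for all $t\le(1-\epsilon/2)n$ and all $l\notin S_t$,*
$$\operatorname{dist}^2(\varphi_l,V_{S_t})\ge1-t/n-n^{-\gamma/3}.$$

*Proof.* Projection does not increase distances, so we may work with $\psi_j=\Pi\varphi_j$. Let $M_t$ be the projection onto the orthogonal complement of $\{\psi_j:j\in S_t\}$. Put
$$M_t(l,l')=\psi_l^\top M_t\psi_{l'},\qquad w_t=\max_{l,l'\notin S_t}|M_t(l,l')-(1-t/n)\delta_{ll'}|.$$
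Then $w_0\le2n^{-\gamma}$. Stop the process if $w_t$ exceeds $n^{-\gamma/3}$.

Fix $l,l'\notin S_t$ and let $j$ be the next index. Then $M_t(l,l')$ decreases by
$$\Delta_t=M_t(l,j)M_t(j,l')/M_t(j,j).$$
If $j\in\{l,l'\}$, we set $\Delta_t=0$ instead and stop following this pair.

By Gerschgorin's theorem, the columns in $S_t\cup\{l,l'\}$ form a matrix of squared norm $O(n^{1-\gamma})$. So (C1) and (C4) give
$$\frac1{C-t}\sum_{j\notin S_t\cup\{l,l'\}}\psi_j\psi_j^\top=\frac\Pi n+O(n^{-1-\gamma})$$
in spectral norm. Using $M_t^2=M_t$ and $M_t(j,j)=1-t/n+O(w_t)$, we obtain
$$\mathbb E[\Delta_t\mid\text{past}]=\frac{M_t(l,l')}{n-t}+O\Big(\frac{w_t+n^{-\gamma}}n\Big)=\frac{\delta_{ll'}}n+O\Big(\frac{w_t+n^{-\gamma}}n\Big).$$

Before stopping, $|\Delta_t|\lesssim n^{-2\gamma/3}$. Condition (C3) implies $\mathbb E\langle z,\varphi_J\rangle^4\lesssim n^{-1-\gamma}$ for $\|z\|\le1$, so $\mathbb E[\Delta_t^2\mid\text{past}]\lesssim n^{-1-\gamma}$. Apply Freedman's inequality to every pair. With probability at least $1-C^{-2}$, up to and including the stopping time,
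$$w_t\lesssim n^{-\gamma/2}\log C+\frac1n\sum_{i<t}w_i.$$
Gronwall's inequality gives $w_t\lesssim n^{-\gamma/2}\log C$, so the process never stops. ∎

*Proof of Theorem 1.* On the event of Lemma 1, the columns of $\Phi_S$ are independent and $V_S$ contains no other column. Suppose that $|T|\le k$ and $V_T\supset V_S$. Then the two spaces are equal, and so $T=S$. For every other $T$ of size at most $k$, the space $V_T\cap V_S$ is a proper subspace of $V_S$, which almost surely misses $\Phi\alpha$. ∎

In the model of Section II-B, $|S|\le(1-\epsilon/2)n$ except with exponentially small probability. Thus Lemma 1 shows that, with probability $1-O(C^{-2})$,
$$\det\Phi_S^\top\Phi_S\ge(\epsilon/4)^{|S|}\quad\text{and}\quad\operatorname{dist}^2(\varphi_l,V_S)\ge\epsilon/4\ \text{ for all }l\notin S.\tag{4}$$

## V. Entropy and Curvature of the Posterior

In this section and the next we allow $n/(2\log^2C)\le k\le(1-\epsilon)n$. Note that $L\asymp\log C$.

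### A. Information Identities

Put $\lambda=v^{-1/2}=e^u$, so that $u=\frac12\log\mathrm{SNR}+O(\log L)$ and $u\ge0$. The rescaled data are
$$Y=\lambda\Phi\alpha+Z,\qquad Z\sim\mathcal N(0,I).$$
The density $p$ of $Y$ is a finite Gaussian mixture, which justifies the differentiations and integrations by parts below. Define
$$\hat Z=\mathbb E[Z\mid Y]=-\nabla\log p,\qquad A=\operatorname{Cov}(Z\mid Y),\qquad H=-\nabla^2\log p=I-A.$$
Set
$$d=\mathbb E\operatorname{tr}A,\qquad s=1-d/n\in[0,1],\qquad F=\mathbb E\|H-sI\|_F^2.$$
Thus $s$ is the mean curvature of $-\log p$.

A dot denotes differentiation in $u$. The formulas for the first two derivatives of mutual information in a Gaussian channel [18], [19] read
$$\dot I(\alpha;Y)=d,\qquad\dot d=2d-2\,\mathbb E\|A\|_F^2.\tag{5}$$
Consequently
$$F=\mathbb E\|A\|_F^2-d^2/n=ns(1-s)+n\dot s/2.\tag{6}$$

Let $U$ consist of $S$ and the mixture labels $b$ on $S$. Both $S$ and $U$ have entropy $kL+O(k)$. Let $R(u)$ be the conditional entropy of $U$ given $Y$. Given $U$, the signal is Gaussian. The law of total covariance therefore gives
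$$H+B=\mathbb E\big[(I+\lambda^2\sigma^2\Sigma_S)^{-1}\mid Y\big],\qquad B=\operatorname{Cov}\big(\mathbb E[Z\mid Y,U]\mid Y\big)\preceq A.\tag{7}$$
Now apply the first formula in (5) to both terms of $I(U;Y)=I(\alpha;Y)-I(\alpha;Y\mid U)$. Since $\Sigma_S$ has rank at most $|S|$, this gives
$$-\dot R=\mathbb E\operatorname{tr}B\ge d-k=n-k-ns.\tag{8}$$

### B. Columns Weighted by the Posterior

Put $q_j=\Pr[j\in S\mid Y]$ and $D_j=\varphi_j\varphi_j^\top-I/n$. The matrices $D_j$ can have many linear dependencies. The next lemma shows that, with posterior weights, they nevertheless satisfy an approximate Bessel inequality.

**Lemma 2.** *There is $\beta=\beta(Y)\ge0$ with $\mathbb E\beta^4\lesssim n^{-2\gamma}$ such that, for all real numbers $m_j$,*
$$\Big\|\sum_jq_jm_jD_j\Big\|_F^2\le\sum_jq_j^2m_j^2+\beta\sum_jq_jm_j^2.$$

*Proof.* The Gram matrix of the $D_j$ has entries $\langle\varphi_j,\varphi_l\rangle^2-1/n$. By (C3), its norm is at most $Cn^{-1-\gamma}$. Write its off-diagonal part as $W^++W$, where $W^+$ holds the entries that exceed $n^{\gamma-1}$. With $Q=\operatorname{diag}(q)$, we may take
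$$\beta=\|Q^{1/2}(W^++W)Q^{1/2}\|\le C.$$

We have $0\le W^+_{jl}\le n^{-2\gamma}$ and $|W_{jl}|\le n^{\gamma-1}$. By (C2),
$$\mathbb EW^+_{jJ}\lesssim n^{-1-\gamma},\qquad\mathbb E(W^+_{jJ})^2+\mathbb EW_{jJ}^2\lesssim n^{-2}.$$
It follows that $\|W^+\|$ and $\|W\|$ are $O(Cn^{-1-\gamma})$. Hence $T=W^2/C$ satisfies $|T_{jl}|\lesssim n^{-2}$ and
$$\mathbb ET_{jJ}^2\le C^{-2}\|W\|^2\,\mathbb EW_{jJ}^2\lesssim n^{-4-2\gamma}.$$

For a fixed vector $h$, we have $\sum_lq_lh_l=\mathbb E[\sum_{l\in S}h_l\mid Y]$. By Jensen's inequality, this inherits the exponential moment bounds of the independent sum $\sum_{l\in S}h_l$. So Bernstein's inequality gives, except with probability $C^{-10}$,
$$\Big|\sum_lq_lh_l-k\,\mathbb Eh_J\Big|\lesssim\sqrt{k\,\mathbb Eh_J^2\,\log C}+\|h\|_\infty\log C.$$
Therefore, with probability $1-O(C^{-8})$, the following hold for all $j,j'$:
$$\sum_lq_l\lesssim n,\qquad\sum_lq_lW^+_{jl}\lesssim n^{-\gamma},\qquad\sum_lq_lT_{jl}^2\lesssim n^{-3-2\gamma},$$
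$$|(WQW)_{jj'}-kT_{jj'}|\lesssim n^{2\gamma-3/2}\sqrt{\log C}.$$
The second bound gives $\|Q^{1/2}W^+Q^{1/2}\|\lesssim n^{-\gamma}$. The others give
$$\operatorname{tr}(Q^{1/2}WQ^{1/2})^4=\sum_{j,j'}q_jq_{j'}(WQW)_{jj'}^2\lesssim n^{-2\gamma}+n^{4\gamma-1}\log C\lesssim n^{-2\gamma}.$$
The exceptional event contributes $O(C^{-4})$ to $\mathbb E\beta^4$. ∎

We also need the trace of $H$ to concentrate at most noise levels. The proof is in the Appendix.

**Lemma 3.** *Let $\eta(u)=(\mathbb E|\operatorname{tr}H/n-s|^4)^{1/4}$. For $0\le u\le L^2$, we have $\int_u^{u+1}\eta\lesssim n^{-1/30}$.*

Define $\theta(u)=L^2(\lambda^{-1}+\eta(u)+n^{-\gamma/4})$ and $u_0=6\log L$. Then $\theta\lesssim L^2$ at every $u\ge0$, and
$$\int_u^{u+1}\theta\lesssim L^{-4}\qquad\text{for }u_0\le u\le L^2.\tag{9}$$

### C. The Entropy-Curvature Inequality

**Proposition 2.** *For every $u\ge0$,*
$$s^2R\lesssim s^2k+F+k\theta.$$

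*Proof.* Let $p_j$ be the density of $Y$ given $j\in S$, so that $q_j=\pi p_j/p$. Let $\mathbb E_*$ denote expectation when $J$ is uniform and $Y$ has density $p_J$. Equivalently,
$$\mathbb E_*f=k^{-1}\,\mathbb E\sum_jq_jf(j,Y).$$
In this proof $\|\cdot\|_t$ is the $L^t$ norm for $\mathbb E_*$, with $t$ fixed, and a prime denotes differentiation in $Y$ along $\varphi_J$. Put
$$q=q_J,\qquad g=-\log q\ge0,\qquad\ell=(\log p_J)'.$$
The binary entropy of $q_j$ is at most $q_j\log(e/q_j)$. By subadditivity,
$$R\le k\,\mathbb E_*g+O(k).\tag{10}$$

*Moment bounds.* Given $j\in S$, the vector $Y$ contains the independent summand $\lambda\sigma\zeta\varphi_j$. So $p_j'/p_j$ and $p_j''/p_j$ are conditional expectations of $-\zeta/(\lambda\sigma)$ and $(\zeta^2-1)/(\lambda\sigma)^2$. Thus $\|\ell\|_t\lesssim\lambda^{-1}$ and $\|\ell'\|_t\lesssim\lambda^{-2}$.

We have $\mathbb E_*e^g=e^L$. Also, $q\le1$ and Jensen's inequality give $\mathbb E_*\exp(\langle\hat Z,\varphi_J\rangle^2/4)\le\sqrt2\,e^L$. Since $g'=-\langle\hat Z,\varphi_J\rangle-\ell$, it follows that
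$$\|g\|_t\lesssim L,\qquad\|\langle\hat Z,\varphi_J\rangle\|_t+\|g'\|_t\lesssim\sqrt L.\tag{11}$$

*The second derivative of $g$.* Differentiating again gives
$$g''+s=-\langle H-sI,D_J\rangle+(s-\operatorname{tr}H/n)-\ell'.$$
Let $m=m(J,Y)$ satisfy $\|m\|_4\lesssim L$. By Cauchy-Schwarz and Lemma 2,
$$|\mathbb E_*m\langle H-sI,D_J\rangle|\le\sqrt{F/k}\,\big(\mathbb E_*qm^2+\mathbb E_*\beta m^2\big)^{1/2}.$$
A function $f$ of $Y$ alone satisfies $\mathbb E_*f^2=\mathbb E[|S|f^2]/k\lesssim(\mathbb Ef^4)^{1/2}$. Hence $\mathbb E_*\beta m^2\lesssim n^{-\gamma/2}L^2$ and $\|s-\operatorname{tr}H/n\|_2\lesssim\eta$. With $\Omega=F/k+\theta$, we obtain
$$|\mathbb E_*m(g''+s)|\lesssim\sqrt{\Omega\,\mathbb E_*qm^2}+\Omega.\tag{12}$$

*Three integrations by parts.* We apply $\mathbb E_*f'=-\mathbb E_*f\ell$ to $f=qg'^3$, $f=g'^3$ and $f=gg'$. By (11), the right side is $O(L^{3/2}/\lambda)=O(\theta)$ in each case.

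First, $q'=-qg'$ and $s\ge0$ give
$$\mathbb E_*qg'^4=3\,\mathbb E_*qg'^2g''+O(\theta)\le3\,\mathbb E_*qg'^2(g''+s)+O(\theta).$$
By (12) with $m=qg'^2$, this is $O(\sqrt{\Omega\,\mathbb E_*qg'^4}+\Omega)$. Therefore $\mathbb E_*qg'^4\lesssim\Omega$.

Second, $\mathbb E_*g'^2g''=O(\theta)$. By (12) with $m=g'^2$ and the bound just proved,
$$s\,\mathbb E_*g'^2=\mathbb E_*g'^2(g''+s)+O(\theta)\lesssim\Omega.$$

Third, $\mathbb E_*gg''=-\mathbb E_*g'^2+O(\theta)$. Since $qg^2\le1$, (12) with $m=g$ gives
$$s\,\mathbb E_*g=\mathbb E_*g(g''+s)+\mathbb E_*g'^2+O(\theta)\lesssim\sqrt\Omega+\Omega+\mathbb E_*g'^2.$$
Multiplying by $s\le1$ yields $s^2\,\mathbb E_*g\lesssim s^2+\Omega$. Now apply (10). ∎

## VI. The Recovery Threshold

Put $u^*=kL/(n-k)=\frac12\log\mathrm{SNR}^*$, and note that $u^*\le L/\epsilon$.

### A. Mutual Information

We first show that, for some constant $K_1$,
$$s(u)R(u+1)\le K_1n\qquad\text{for }u_0\le u\le L^2.\tag{13}$$
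This is clear if $s(u)<1/L$, since $R\lesssim nL$. Suppose that $s(u)\ge1/L$. By (6) and $F\ge0$, we have $\dot s\ge-2s$, so $s\ge e^{-2}s(u)$ on $[u,u+1]$. Divide Proposition 2 by $s^2$ and integrate. Since $R$ is nonincreasing, (6) and (9) give
$$R(u+1)\lesssim k+n\int_u^{u+1}\Big(\frac1s+\frac{\dot s}{2s^2}\Big)+\frac{kL^{-4}}{s(u)^2}\lesssim\frac n{s(u)}.$$
This proves (13).

*Proof of Theorem 2(a).* Let $u_1$ be the first $u\in[u_0+2,L^2]$ with $R(u)\le2K_1n/\epsilon$, and put $u_1=L^2$ if there is none. We claim that
$$I(U;Y)\ge(n-k)u-O(n\log L)\qquad\text{for }0\le u\le u_1.\tag{14}$$
This is trivial if $u_1=u_0+2$. Otherwise, (13) gives $s\le\epsilon/2$ on $[u_0,u_1-1]$, and then (8) gives $-\dot R\ge\epsilon n/2$ there. Together with $R(u_1)\ge2K_1n/\epsilon$, this shows that $R(u+1)\gtrsim n(u_1-u)$ on the same interval. A second use of (13) gives
$$s(u)\lesssim\frac1{u_1-u}\qquad\text{for }u_0\le u\le u_1-1.$$
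So the integral of $s$ over this interval is $O(\log L)$. Integrating (8) proves (14).

The entropy of $U$ is $kL+O(k)$, so (14) forces
$$u_1\le u^*+O(\log L)<L^2,\qquad\text{and hence}\qquad R(u_1)\lesssim n.\tag{15}$$
Since $I(S;Y)=I(U;Y)+O(k)$, the lower bound in (a) follows from (14) for $u\le u_1$ and from (15) for $u\ge u_1$.

For the upper bound, (1) gives $I(\alpha;Y)\le nu+O(n)$. For $u\le L^2$, (4) gives
$$I(\alpha;Y\mid U)=\tfrac12\,\mathbb E\log\det(I+\lambda^2\sigma^2\Phi_S^\top\Phi_S)\ge ku-O(n).\tag{16}$$
Subtracting gives $I(U;Y)\le(n-k)u+O(n)$. The bound $I(S;Y)\le kL+O(k)$ holds for every $u$. ∎

### B. Recovery Above the Threshold

*Proof of Theorem 2(b).* We first reduce the conditional entropy from $O(n)$ to $O(k)$. Let $u\ge u_1$, let $M$ be a positive integer, and consider the interval $\mathcal I=[u+1,u+1+M]\subset[u_0,L^2]$.

By (8), $d\le k-\dot R$. By (5), $\dot d\le2d$, so $d(u+1)\le e^2\int_u^{u+1}d$. Therefore
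$$\int_{\mathcal I}\mathbb E\|A\|_F^2\le\int_{\mathcal I}d+\frac{d(u+1)}2\lesssim Mk+R(u).$$
Also $\int_{\mathcal I}\mathbb E\operatorname{tr}B\le R(u)$. By (9) and Markov's inequality, there is a point of $\mathcal I$ at which
$$\mathbb E\operatorname{tr}B\lesssim R(u)/M,\qquad\mathbb E\|A\|_F^2\lesssim k+R(u)/M,\qquad\theta\lesssim1.\tag{17}$$

Take $M$ to be a large constant. Since $R(u)\lesssim n$, (8) gives $s\ge\epsilon/2$ at this point. Proposition 2 and $F\le\mathbb E\|A\|_F^2$ now give
$$R(u+1+M)\le O(k)+R(u)/2.$$
We have $n/k\lesssim L^2$. So after $O(\log L)$ repetitions we reach $u_2\le u^*+O(\log L)$ with $R(u_2)\lesssim k$.

Apply (17) once more, with $u=u_2$ and $M=\lceil\log L\rceil$. We obtain $u_3\le u^*+O(\log L)$ at which
$$\mathbb E\operatorname{tr}B=o(k),\qquad\mathbb E\operatorname{tr}B^2\le\mathbb E\|A\|_F^2\lesssim k.\tag{18}$$
We work at $u_3$ for the rest of the proof.

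Let $S'$ be a copy of $S$ that is conditionally independent of $S$ given $Y$. The matrix $(I+\lambda^2\sigma^2\Sigma_S)^{-1}$ dominates the projection onto $V_S^\perp$. So (7) implies
$$\mathbb E\sum_{l\in S'}\operatorname{dist}^2(\varphi_l,V_S)\le k\,\mathbb E_*\varphi_J^\top H\varphi_J+\mathbb E\langle B,\Sigma_S\rangle.\tag{19}$$
By (4), the left side is at least $(\epsilon/4)\,\mathbb E|S'\setminus S|-o(k)$. We show that both terms on the right are $o(k)$.

For the first term, $\varphi_J^\top H\varphi_J=\langle\hat Z,\varphi_J\rangle'$. Integration by parts and (11) bound its mean by $O(\sqrt L/\lambda)=o(1)$.

For the second term, put $\bar\Sigma=\mathbb E\varphi_J\varphi_J^\top$ and $X=\Sigma_S-k\bar\Sigma$. Applying (C3) to the matrix $\bar\Sigma-I/n$ gives $\|\bar\Sigma-I/n\|_F^2\le n^{-1-\gamma}$. Hence $k\,\mathbb E\langle B,\bar\Sigma\rangle=o(k)$ by (18). The matrix $X$ is a sum of independent centered terms, and expanding its fourth power gives
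$$\mathbb E\operatorname{tr}X^4\le k+3k^2\|\bar\Sigma\|_F^2\lesssim k.$$
Hölder's inequality for Schatten norms and (18) then give
$$\mathbb E\langle B,X\rangle\le(\mathbb E\operatorname{tr}B)^{1/2}(\mathbb E\operatorname{tr}B^2)^{1/4}(\mathbb E\operatorname{tr}X^4)^{1/4}=o(k).$$

It follows that
$$\mathbb E|\hat S\triangle S|=\sum_j\mathbb E\min(q_j,1-q_j)\le2\sum_j\mathbb Eq_j(1-q_j)=2\,\mathbb E|S'\setminus S|=o(k).$$
The rule $\hat S$ minimizes this loss, and a decoder can always add noise. So the bound holds for every $u\ge u_3$. ∎

### C. Failure Below the Threshold

*Proof of Theorem 2(c).* We may assume that $t\ge4$, so that $u^*-u\gtrsim t\log L$. Put
$$\delta=\frac{\epsilon(u^*-u)}{2u^*}\le\frac12,\qquad k_1=(1-\delta)k.$$
The threshold for sparsity $k_1$ is at least $u^*(1-\delta)/(1+\delta/\epsilon)\ge u$.

Form a random set $T$ by including each index independently with probability $\delta$. Let $Y_1=Y-\lambda\Phi_T\alpha_T$. Then $Y_1$ has the law of the data at sparsity $k_1$. Write $h$ for differential entropy. Part (a) and (16) give
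$$h(Y_1)-h(Z)\ge(n-k_1)u+k_1u-O(n\log L),$$
while $h(Y)-h(Z)\le nu+O(n)$. Comparing each coordinate with a Bernoulli($\pi$) variable gives
$$I(T;Y_1)\le I(T;S\setminus T)\le-C\delta\log(1-\pi)\lesssim k.$$
Since the entries of $\alpha$ are independent,
$$\delta\sum_jI(\alpha_j;Y)\le I(\alpha_T;Y\mid T)=h(Y)-h(Y_1)+I(T;Y_1)\lesssim n\log L.$$
Thus $\sum_jI(\alpha_j;Y)\lesssim kL/t$. Now (1) gives $\mathbb E|S\cap\hat S|\lesssim k/t+k/L$. Finally $t\lesssim L$, because $\mathrm{SNR}\ge1$. ∎

### D. Other Amplitude Laws

*Proof of Corollary 1.* Let $\rho$ be the given density and fix a small $\tau>0$. There is a finite Gaussian mixture $\tilde\rho$, with a common variance, such that $\rho\le(1+\tau)\tilde\rho$. To construct it, take a continuous compactly supported majorant of $\rho$ with a positive margin on the support of $\rho$ and with integral below $1+\tau$. Convolve it with a narrow Gaussian and discretize.

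Consider the model of Section II-B with sparsity $(1+2\tau)k$ and density $\tilde\rho$. Its normalization changes the SNR only by a constant. Each nonzero entry can be drawn from $\rho$ with probability $1/(1+\tau)$, and from a residual density otherwise.

The decoder samples the numbers of entries of these two types. With probability $1-o(1)$, there are at least $k$ of the first type. It regards the unknown signal as $k$ of these, generates the remaining $O(\tau k)$ entries at random distinct positions, and adds their measurements to $y$. The new positions miss $S$ except with probability $O(\tau k^2/C)=O(\tau)$. So the augmented signal is within total variation distance $O(\tau)+o(1)$ of the model.

For small $\tau$, Theorem 2(b) applies to that model. The decoder removes its own positions from the resulting estimate and keeps at most $k$ of the rest. The expected error is $O(\tau k)+o(k)$, where the first constant is absolute. Let $\tau$ tend to zero slowly. ∎

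## VII. Conclusion

DG frames and sieves determine a generic sparse signal until its sparsity is almost the number of real measurements. In noise, they reveal almost none of the support below $(C/k)^{2k/(n-k)}$ and almost all of it above. The algebra of the codes enters only through conditions (C1)–(C4).

The argument has three limitations. It uses continuity of the amplitudes in an essential way. Its polylogarithmic window is too wide to locate a threshold at bounded SNR. Finally, we know of no efficient way to compute the posterior probabilities at linear sparsity.

## Appendix: Concentration of the Curvature

We prove Lemma 3 by the usual passage from concentration of a free energy to concentration of its derivative; see, for example, [20]. Regard $\Psi(u)=\log p(Y)$ as a function of $u$, with $\alpha$ and $Z$ held fixed.

*Variance.* Condition on $j\in S$, and put $a=\alpha_j$ and $Y^0=Y-\lambda a\varphi_j$. Then $Y^0$ is independent of $a$. Its density $p^0$ satisfies $p=(1-\pi)p^0+\pi p_j$. Hence
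$$\mathbb E\frac{p(Y)}{p(Y^0)}\le2\,\mathbb E\frac{p(Y^0+\lambda a\varphi_j)}{p^0(Y^0)}=2.$$
So $\log p(Y)-\log p(Y^0)$ has an exponential upper tail.

For the other direction, note that $\nabla^2\log p^0\succeq-I$. Thus $p^0(Y^0+t\varphi_j)\ge e^{-1/2}p^0(Y^0)$ for all $t$ in one of the intervals $[0,1]$ and $[-1,0]$. If $\rho$ is the amplitude density, then
$$p(Y)\ge\pi p_j(Y)\ge\pi\lambda^{-1}e^{-1/2}p^0(Y^0)\min_{|a'-a|\le1}\rho(a').$$
It follows that
$$\log\frac{p(Y^0)}{p(Y)}\le L+u+O(1+a^2)+\log\frac{p(Y^0)}{p^0(Y^0)}.$$
The last ratio has mean $1$, so its logarithm also has an exponential upper tail. Therefore $\log p(Y)-\log p(Y^0)$ has conditional second moment $O((L+u)^2)$.

Apply the Efron-Stein inequality to $\alpha$ and the Gaussian Poincaré inequality to $Z$. For $u\le L^2+2$, this gives
$$\operatorname{Var}\Psi\lesssim\mathbb E\|\hat Z\|^2+k(L+u)^2\lesssim nL^4.$$

*Derivatives.* Let $\tilde\alpha$ be a posterior sample and put $\tilde Z=Z+\lambda\Phi(\alpha-\tilde\alpha)$. Write $\tilde{\mathbb E}$ and $\widetilde{\operatorname{Var}}$ for mean and variance over this sample. Then
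$$\dot\Psi=-\tilde{\mathbb E}\langle\tilde Z,\tilde Z-Z\rangle,\qquad\ddot\Psi=\widetilde{\operatorname{Var}}\langle\tilde Z,\tilde Z-Z\rangle-\tilde{\mathbb E}\langle2\tilde Z-Z,\tilde Z-Z\rangle.$$
In particular $\mathbb E[\dot\Psi\mid Y]=-\operatorname{tr}A$, and so $\mathbb E\dot\Psi\in[-n,0]$. Both $Z$ and $\tilde Z$ are marginally standard Gaussian, so the negative part of $\ddot\Psi$ has mean $O(n)$. These two facts give $\int_u^{u+2}\mathbb E|\ddot\Psi|\lesssim n$.

*Interpolation.* Put $G=\Psi-\mathbb E\Psi$ and $\delta=n^{-1/4}$. We have
$$|\dot G(t)|\le\frac{|G(t)|+|G(t+\delta)|}\delta+\int_t^{t+\delta}|\ddot G|.$$
Hence $\int_u^{u+1}\mathbb E|\dot G|\lesssim n^{3/4}L^2$.

Let $X=\operatorname{tr}H/n-s=\mathbb E[\dot G\mid Y]/n$. Then $\int_u^{u+1}\mathbb E|X|\lesssim n^{-1/4}L^2$. Since $0\le\operatorname{tr}A\le\mathbb E[\|Z\|^2\mid Y]$, the eighth moment of $X$ is bounded. Hölder's inequality gives $\eta\lesssim(\mathbb E|X|)^{1/7}$, and therefore
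$$\int_u^{u+1}\eta\lesssim(n^{-1/4}L^2)^{1/7}\lesssim n^{-1/30}.\qquad∎$$
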